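# Error-Correcting Morphological Memories: An Exact Recall Criterion, and Size Bounds for Random Keys with Scaled Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A morphological associative memory recalls a value from a key by means of additions, maxima, and minima. Ritter and Sussner determined which sets of pairs a single layer recalls perfectly. In this paper we give a necessary and sufficient condition for feedforward networks of any depth, without activation functions, when $r$ entries of the key may be changed arbitrarily. We then ask how large such a memory must be. For almost all sets of $k$ pairs in $\mathbb R^n\times\mathbb R^m$, at least $k(m+2r)$ connections are needed. Our main theorem shows that, with high probability, this bound is attained within a factor $1+o(1)$ under the following assumptions: the key entries are independent with a common continuous distribution, the values are scaled to be small compared with the gaps between key entries, $n\le k\le\exp(n^{1/13})$, and $r=o(n/\ln^2k)$. For random keys and scaled values we also determine the storage capacity at every noise level.

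## 1. Introduction

Morphological associative memories have their roots in minimax algebra [4]. They were introduced by G.X. Ritter and P. Sussner [13], whose Theorem 1 characterizes the pattern pairs that one max product can recall. Later work dealt largely with noise. Ritter, Sussner, and J.L. Díaz-de-León combined two layers in the kernel method [14, 18]. Sussner and M.E. Valle described the fixed points and basins of attraction of gray-scale autoassociative memories [19], and H. Sossa and coworkers proposed memories based on medians [17]. The projection memories of A.S. Santos and Valle [16] devote one hidden neuron to each pattern. For $k$ pairs in $\mathbb R^n\times\mathbb R^m$, a design of this kind has $k(n+m)$ connections.

In this paper we extend the perfect recall theorem to every depth and to $r$ errors of arbitrary sign and magnitude (Theorem 1). We show that almost all sets of pairs require $k(m+2r)$ connections (Theorem 2). The remaining results concern random keys and values of sufficiently small scale. In this setting a single layer holds about $n/\ln n$ pairs and corrects no error, while deeper networks hold exponentially many pairs even if a fixed fraction, less than one quarter, of the key is corrupted (Theorem 3). Our main result, Theorem 5, states that for $n\le k\le\exp(n^{1/13})$ and $r=o(n/\ln^2k)$ the smallest memory has, with high probability and for almost all such values,

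$$(1+o(1))\,k(m+2r)$$

connections. Thus each stored number costs one connection, each correctable error costs two connections per pair, and the length of the keys does not enter the leading term. We know of no earlier matching bounds for morphological memories.

We should point out that dendritic memories [12] and linear-min-max networks [5, 8] also interpolate data with one unit per pattern. They employ further operations, such as sign changes or linear layers, and our impossibility results do not concern them.

## 2. Computational Basis for Multilayer Morphological Memories

A *network* is a finite directed acyclic graph with $n$ input nodes and $m$ designated output nodes. Each node other than an input has at least one incoming connection and computes either

$$\bigvee_u\,(a_u+w_u)\qquad\text{or}\qquad\bigwedge_u\,(a_u+w_u), \tag{1}$$

where the $a_u$ are the values of its predecessors and the $w_u$ are real weights. The *size* of a network is its number of connections, including those of weight zero. A *two layer* network has a hidden layer of min neurons followed by an output layer of max neurons.

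Let $F=(F_1,\ldots,F_m)$ be the map computed by a network. Induction over the nodes gives two properties. First, for every real $c$,

$$u_j\le v_j+c\ \ \forall j\quad\Longrightarrow\quad F_i(\mathbf u)\le F_i(\mathbf v)+c. \tag{2}$$

In particular, $F$ is continuous, and adding $c$ to all inputs adds $c$ to all outputs. Second, for every $\mathbf x$ and $i$ there is a path from some input $j$ to output $i$ whose total weight $w$ satisfies

$$F_i(\mathbf x)=x_j+w. \tag{3}$$

We write $\operatorname{rk}_{r+1}$ for the $(r+1)$th smallest member of a list. It is a maximum of minima [10]. By Batcher's sorting network [1], it can be computed for a list of length $\ell$ with size $O(\ell\ln^2(2\ell))$.

Henceforth $(\mathbf x^\xi,\mathbf y^\xi)\in\mathbb R^n\times\mathbb R^m$, $\xi=1,\ldots,k$, are given pairs of *keys* and *values*, with $k\ge2$. We identify keys with their indices. Given an integer $r\ge0$, a *distorted version* of $\mathbf x^\xi$ is any vector that differs from it in at most $r$ coordinates. A network *corrects $r$ errors* if it maps every distorted version of $\mathbf x^\xi$ to $\mathbf y^\xi$, for all $\xi$. Perfect recall is the case $r=0$.

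We also need the Hoeffding and Chernoff bounds. If $Z$ is binomial with $N$ trials and mean $\mu$, then for $t>0$ and $0<\delta\le1$,

$$\Pr(|Z-\mu|\ge t)\le2e^{-2t^2/N},\quad \Pr(|Z-\mu|\ge\delta\mu)\le2e^{-\delta^2\mu/3},\quad \Pr(Z\ge2\mu+t)\le e^{-t}. \tag{4}$$

## 3. Recall Capabilities of Multilayer Morphological Memories

The optimal single layer memory of [13] has weights $w_{ij}=\bigwedge_\gamma(y_i^\gamma-x_j^\gamma)$. By Theorem 1 of that paper, it has perfect recall if and only if for all $i$ and $\xi$ there is one column $j$ such that

$$y_i^\xi-x_j^\xi\le y_i^\gamma-x_j^\gamma \tag{5}$$

holds for all $\gamma$ at once. The following example shows that a hidden layer relaxes this requirement.

**Example 1.** Let the keys $(0,4)'$, $(2,2)'$, $(4,0)'$ have the values $0,1,0$. The single layer memory has weights $(-4,-4)$ and returns $-2$ on the second key. However,

$$[x_1\wedge(x_2-4)]\vee[(x_1-1)\wedge(x_2-1)]\vee[(x_1-4)\wedge x_2]$$

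recalls all three values.

In general, depth allows the column to depend on $\gamma$, and each error calls for two more columns.

**Theorem 1.** *A network that corrects $r$ errors exists if and only if, for all $i,\xi,\gamma$ (including $\xi=\gamma$), Inequality 5 holds for at least $2r+1$ columns $j$. In that case one such network is*

$$F_i(\mathbf x)=\bigvee_{\xi=1}^k\Big(y_i^\xi+\operatorname{rk}_{r+1}\big(x_1-x_1^\xi,\ldots,x_n-x_n^\xi\big)\Big). \tag{6}$$

*Proof.* Assume the condition, so that $n\ge2r+1$, and let $\mathbf x$ be a distorted version of $\mathbf x^\gamma$. At most $r$ of the numbers $x_j-x_j^\gamma$ are nonzero. Hence the term $\xi=\gamma$ in Equation 6 equals $y_i^\gamma$. For any other $\xi$, at least $r+1$ unchanged columns satisfy Inequality 5. In these columns $y_i^\xi+x_j-x_j^\xi\le y_i^\gamma$, so term $\xi$ is at most $y_i^\gamma$.

Conversely, suppose that $F$ corrects $r$ errors but that, for some $i,\xi,\gamma$, the set $J$ of columns satisfying Inequality 5 has at most $2r$ elements. Choose $c<y_i^\xi-y_i^\gamma$ such that $x_j^\xi-x_j^\gamma\le c$ for all $j\notin J$. Partition $J$ into sets $J_1,J_2$ of at most $r$ elements. Obtain $\mathbf u$ from $\mathbf x^\xi$ by setting $u_j=x_j^\gamma+c$ on $J_1$, and obtain $\mathbf v$ from $\mathbf x^\gamma$ by setting $v_j=x_j^\xi-c$ on $J_2$. Then $u_j\le v_j+c$ for all $j$. Property 2 gives $y_i^\xi\le y_i^\gamma+c$, a contradiction. ∎

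For $r=0$, Theorem 1 is a finite form of the known representation of topical functions [15], and Equation 6 has the form of a projection memory [16]. Its new content lies in the case $r\ge1$.

Equation 6 can be realized with size $km+O(kn\ln^2(2n))$. How much of this is necessary?

**Theorem 2.** *If the $k(n+m)$ entries of the pairs are linearly independent over $\mathbb Q$, then every network that corrects $r$ errors has size at least $k(m+2r)$.*

*Proof.* Fix $i$ and $\xi$. Let $J$ be the set of all $j$ for which some path from input $j$ to output $i$ has weight $y_i^\xi-x_j^\xi$. We claim that $|J|\ge2r+1$.

If not, partition $J$ into sets $J_1,J_2$ of at most $r$ elements. There are finitely many paths, so we can choose $t>0$ such that $|x_j^\xi+w-y_i^\xi|>t$ whenever $w$ is the weight of a path from an input $j\notin J$ to output $i$. Obtain $\mathbf u$ from $\mathbf x^\xi$ by adding $t$ on $J_1$, and obtain $\mathbf v$ from $\mathbf x^\xi$ by adding $t$ outside $J_2$. Both $\mathbf u$ and $\mathbf v-(t,\ldots,t)'$ are distorted versions of $\mathbf x^\xi$. Hence $F_i(\mathbf u)=y_i^\xi$ and $F_i(\mathbf v)=y_i^\xi+t$.

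Let $\mathbf z$ lie on the segment from $\mathbf u$ to $\mathbf v$. All differences $z_j-x_j^\xi$ lie in $[0,t]$, and by Property 2 so does $F_i(\mathbf z)-y_i^\xi$. In the representation $F_i(\mathbf z)=z_j+w$ of Equation 3 we must therefore have $j\in J$. But the coordinates in $J$ are constant along the segment. Thus the continuous function $F_i$ takes finitely many values there and must be constant. This contradiction proves the claim.

It follows that, for each $\xi$, the rational span of the weights contains $y_1^\xi-x_j^\xi$ for $2r+1$ indices $j$, as well as one number $y_i^\xi-x_{j(i,\xi)}^\xi$ for each $i\ge2$. These $k(m+2r)$ numbers are linearly independent. Indeed, in a vanishing rational combination, the coefficients of the $y_i^\xi$ with $i\ge2$ eliminate the numbers of the second kind, and the coefficients of the $x_j^\xi$ then eliminate the rest. Hence there are at least $k(m+2r)$ weights. ∎

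Depth is essential for correcting many errors economically. Suppose that a two layer network corrects $r$ errors, and discard the hidden neurons that feed no output. Each remaining one reads more than $r$ inputs, for otherwise raising those inputs makes an output arbitrarily large. Each set of $r$ inputs is avoided by some hidden neuron, for otherwise lowering them makes the outputs arbitrarily small. A given neuron avoids a random $r$-set with probability at most $(1-r/n)^r$. Hence there are at least $e^{r^2/n}$ hidden neurons. With the $n$ hidden neurons of the kernel method, this forces $r\le\sqrt{n\ln n}$.

## 4. Storage Capacity for Random Keys

In the classical theory, the capacity of a threshold neuron is the same for all keys in general position [3]. A similar distribution-free theory is available here.

From now on the keys are *random*, meaning that their entries are independent and have a common continuous distribution function. Put

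$$\eta=\frac1{10}\min_j\min_{\xi\ne\gamma}|x_j^\xi-x_j^\gamma|. \tag{7}$$

We call the values *scaled* if $|y_i^\xi|\le\eta$ for all $i,\xi$. They are otherwise arbitrary and may depend on the keys. Any values become scaled after multiplication by one constant, which can be undone at the output. For a distribution with bounded density, a union bound gives $\eta\ge(nk)^{-2}$ with probability $1-O(1/n)$. Some restriction of scale is unavoidable because of Property 2.

The parameters $k,m,r$ may depend on $n$. *With high probability* means with probability tending to one as $n\to\infty$. Almost surely the key entries are linearly independent over $\mathbb Q$, and then Theorem 2 applies to Lebesgue almost all values.

For scaled values and $\xi\ne\gamma$, Inequality 5 simply says that $x_j^\xi>x_j^\gamma$. A single layer therefore has perfect recall exactly when each key is the largest in some coordinate. This is the coupon collector's problem, with threshold $k\sim n/\ln n$. The situation for deeper networks is very different.

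**Theorem 3.** *Let the keys be random, the values scaled, and $2r<n$. Put $\pi=2^{-n}\sum_{t=0}^{2r}\binom nt$ and $\kappa=\lfloor k/2\rfloor$. Then*

$$1-k^2\pi\ \le\ \Pr(\text{some network corrects }r\text{ errors})\ \le\ \frac1{\kappa^2\pi}+\frac2{\kappa\sqrt\pi}.$$

*Proof.* For $\xi\ne\gamma$, let $E_{\xi\gamma}$ be the event that $x_j^\xi>x_j^\gamma$ for at most $2r$ indices $j$. It has probability $\pi$. By Theorem 1, a network exists exactly when none of these events occurs. This gives the lower bound.

For the upper bound we use the small-set expansion theorem [11, Section 9.5]: if $\sigma,\sigma'$ are uniform on $\{-1,1\}^n$ and the pairs $(\sigma_j,\sigma'_j)$ are independent with correlation $\rho\in[0,1]$, then $\Pr(\sigma,\sigma'\in A)\le\Pr(\sigma\in A)^{2/(1+\rho)}$ for every set $A$.

Let $Z$ count the events $E_{\xi\gamma}$ that occur with $\xi\le\kappa<\gamma\le2\kappa$. Two of these events are independent if they share no key. If they share one key, the corresponding signs of $x_j^\xi-x_j^\gamma$ agree with probability $2/3$. Then $\rho=1/3$, and both events occur with probability at most $\pi^{3/2}$. Thus $\mathbb EZ=\kappa^2\pi$ and $\operatorname{Var}Z\le\kappa^2\pi+2\kappa^3\pi^{3/2}$. Chebyshev's inequality gives the stated bound on $\Pr(Z=0)$. ∎

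The capacity is therefore of order $\pi^{-1/2}$, which is exponential in $n$ if $r\le\alpha n$ with $\alpha<1/4$ fixed. For $r=0$ the question is whether all keys are Pareto points, which has been studied in [7], and we claim no novelty for that case.

## 5. Two Layer Morphological Memories

E.B. Baum showed that $\lceil k/n\rceil$ hidden threshold neurons realize any dichotomy of $k$ points in general position [2]. His argument passes a hyperplane through $n$ prescribed points. A min neuron cannot in general be made to single out prescribed keys, but we shall see that it can single out most of them.

We use two kinds of *tests*. A *filter* is a test $x_j>\theta$, and its *term* is $x_j-\theta$. Without changing which keys pass, we always place $\theta$ at distance at least $5\eta$ from all the $x_j^\xi$. An *anchor* for $\xi$ is a test $x_j\ge x_j^\xi$, and its term is $x_j-x_j^\xi+z^\xi$, where $z^\xi\in[-\eta,\eta]$ is a prescribed target. A term is at least $5\eta$ on keys that pass and at most $-5\eta$ on keys that fail. The only exception is that an anchor for $\xi$ takes the value $z^\xi$ on $\mathbf x^\xi$.

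A list of tests *selects* a set $S$ if exactly the keys in $S$ pass all its tests and each of them has an anchor in the list. The minimum of the terms of a list is a hidden neuron. A *selector* for a nonempty set $U$ is the maximum $G$ of such neurons whose selected sets have union $U$. For every choice of targets it satisfies

$$G(\mathbf x^\xi)=z^\xi\quad(\xi\in U),\qquad G(\mathbf x^\xi)\le-5\eta\quad(\xi\notin U). \tag{8}$$

**Theorem 4.** *Fix $\varepsilon>0$, let the keys be random, and let $n\le k\le e^{\sqrt n}$. With high probability, every nonempty set $U$ of keys has a selector of size at most $|U|+\varepsilon k$ with $O_\varepsilon(k/n+\ln n)$ hidden neurons.*

The proof rests on two lemmas. Only the order of the entries within each coordinate matters, so we may assume that $\Pr(x_j^\xi>t)=e^{-t}$ for $t\ge0$. We take $n$ large and $\varepsilon\le1/2$. Choose disjoint sets $I_1,I_2,I_3$ of $\nu=\lfloor n/3\rfloor$ coordinates, and put $g=n^{2/3}$.

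An *address* is a sequence $J\in I_1^a$ with $0\le a\le\log_2k$. Its *cell* $C_J$ consists of the keys with $x_j^\xi>\ln2$ for all $j$ in $J$. Since $a\le1.5\sqrt n$, there are at most $e^g$ addresses.

**Lemma 1.** *There is an absolute constant $K\ge1$ such that the following hold with high probability.*

1. *Every address $J$ of length $a$ satisfies $|C_J|\le2k2^{-a}+2g$.*
2. *For every set $V$ of keys and every $a\le\log_2k$, some address $J$ of length $a$ satisfies $|C_J\cap V|\ge2^{-a}|V|^2/(Kk)$.*

*Proof.* By the last bound in (4), the first statement fails with probability at most $e^ge^{-2g}$.

Let $D_\xi$ be the average over $j\in I_1$ of the sign of $x_j^\xi-\ln2$. Except with probability $2ke^{-\nu/8}$, we have $|D_\xi|\le1/2$ for all $\xi$. The variables $Z_\xi=\exp(3\sqrt n\,|D_\xi|)$ are independent. The inequality $\cosh t\le e^{t^2/2}$ gives $\mathbb EZ_\xi^2\le2e^{18n/\nu}\le2e^{72}$. By Chebyshev's inequality, $\sum_\xi Z_\xi\le Kk$ with high probability for an absolute constant $K$.

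Fix keys with these properties and choose $J\in I_1^a$ uniformly. Key $\xi$ lies in $C_J$ with probability

$$2^{-a}(1+D_\xi)^a\ge2^{-a}e^{-2a|D_\xi|}\ge2^{-a}/Z_\xi.$$

By the Cauchy–Schwarz inequality, $\sum_{\xi\in V}1/Z_\xi\ge|V|^2/(Kk)$. Averaging over $J$ proves the second statement. ∎

**Lemma 2.** *There is $c=c(\varepsilon)\in(0,1)$ such that the following holds with high probability. Let $J$ be any address and $S\subseteq C_J$ any nonempty set. Put $s=|S|$ and $H=s\ln(e|C_J|/s)$. If $H\le cn$, then some list of at most $(1+\varepsilon)s+\varepsilon H+g$ tests selects a subset of $S$ with more than $(1-\varepsilon)s$ elements.*

*Proof.* Condition on the entries in $I_1$, and fix $J$ and $S$. Put

$$B=3/\varepsilon^2,\qquad q=\lceil\varepsilon(H+g)\rceil,\qquad t=\lceil\varepsilon s\rceil\le s.$$

The list begins with the $a$ filters that define $C_J$.

We use $I_2$ to remove most of $C_J\setminus S$. Call $j\in I_2$ *clear* if $x_j^\xi>B/s$ for all $\xi\in S$. This has probability $e^{-B}$. For small $c$ we have $q\le\nu e^{-B}/2$. Hence there are at least $q$ clear coordinates, except with probability

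$$2\exp(-\nu e^{-B}/12). \tag{9}$$

Add the filters $x_j>B/s$ for the first $q$ of them. Their choice depends only on the keys in $S$, so the other keys of $C_J$ pass them independently, each with probability $e^{-Bq/s}$. The probability that $t$ or more pass is at most

$$\binom{|C_J|}{t}e^{-Bqt/s}\le e^{H}e^{-3(H+g)}. \tag{10}$$

Outside these two events, the set $T\supseteq S$ of keys that have passed so far has $\tau\le s+t-1<(1+\varepsilon)s$ elements.

We finish with $I_3$, whose coordinates order $T$ independently and uniformly. For $\gamma\in T$, choose $j(\gamma)\in I_3$ to minimize the number of members of $T$ below $\gamma$, and let $\rho_\gamma$ be that number. If $\sum\rho_\gamma\ge t$, then there are integers $0\le b_\gamma\le\rho_\gamma$ with sum $t$. There are at most $2^{\tau+t}\le8^s$ nonnegative integer vectors $(b_\gamma)$ with this sum.

Fix one such vector. In a given coordinate, $\gamma$ is among the lowest $b_\gamma$ members of $T$ with probability $b_\gamma/\tau$. For two keys with $b_\gamma\le b_{\gamma'}$, both events occur with probability

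$$\frac{b_\gamma(b_{\gamma'}-1)}{\tau(\tau-1)}\le\frac{b_\gamma b_{\gamma'}}{\tau^2}.$$

Put $\mu=t/\tau\in[\varepsilon/2,1]$. By Bonferroni's inequality, at least one of these events occurs with probability at least $\mu-\mu^2/2\ge\varepsilon/4$. If $b_\gamma\le\rho_\gamma$ for all $\gamma$, none of them occurs in any coordinate of $I_3$. Therefore

$$\Pr\Big(\sum_{\gamma\in T}\rho_\gamma\ge t\Big)\le8^se^{-\varepsilon\nu/4}. \tag{11}$$

Suppose that $\sum\rho_\gamma\le t-1$. For $\gamma\in S$ add an anchor on coordinate $j(\gamma)$. For $\gamma\in T\setminus S$ add the filter $x_{j(\gamma)}>x^\gamma_{j(\gamma)}$. All of $T\setminus S$ now fails, and the test added for $\gamma$ rejects only $\rho_\gamma$ other members of $T$. Thus at most $t-1<\varepsilon s$ members of $S$ are lost, and every survivor has an anchor. The number of tests is $a+q+\tau\le(1+\varepsilon)s+\varepsilon H+g$.

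For given $J$ and $s$ there are at most $e^H$ sets $S$, and $s\le H\le cn$. Summing the bounds (9)–(11), we find that the total probability of failure is at most

$$ne^g\Big(2e^{cn-\nu e^{-B}/12}+e^{-3g}+(8e)^{cn}e^{-\varepsilon\nu/4}\Big).$$

This tends to zero if $c$ is small enough. ∎

*Proof of Theorem 4.* Assume the conclusions of both lemmas. For $1\le v\le k$ put $\lambda(v)=\ln(6eKk^2/v^2)$, so that $1\le\lambda(v)\le2\sqrt n+O(1)$. Start with $V=U$ and repeat the following round until $V$ is empty.

STEP 1. Set $v=|V|$, $s=\min\{v,\lfloor cn/\lambda(v)\rfloor\}$, and $M=Ksk^2/v^2$.

STEP 2. If $M>k$, take the empty address. Otherwise choose $a$ with $M\le k2^{-a}<2M$ and take the address given by part 2 of Lemma 1. In both cases $|C_J\cap V|\ge s$.

STEP 3. Apply Lemma 2 to a set of $s$ keys in $C_J\cap V$. Add the resulting neuron and remove its selected keys from $V$.

To justify Step 3, note that $M\ge g$. Indeed, if $s=v$, then $M\ge k\ge n$. If $s<v$, then $s\ge cn/(2\lambda(v))$, so $M=se^{\lambda(v)}/(6e)\ge cn/12$. Part 1 of Lemma 1 now gives $|C_J|\le6M$, and hence $H\le s\lambda(v)\le cn$.

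Each round removes more than $(1-\varepsilon)s\ge s/2$ keys, and $\lambda$ is decreasing. Summing over the rounds, we obtain

$$\sum s\le\frac{|U|}{1-\varepsilon},\qquad\sum s\lambda(v)\le2\sum_{v=1}^k\lambda(v)\le Ak,$$

where $A=2\ln(6eK)+4$ is an absolute constant. A round with $s<v$ has $s\lambda(v)\ge cn/2$, so there are at most $2Ak/(cn)$ of these. A round with $s=v$ has $v\le n$ and at least halves $v$, so there are at most $1+\log_2n$ of these. The number of hidden neurons is therefore $h=O_\varepsilon(k/n+\ln n)$.

Since $k\ge n$, we have $(g+1)h=o(k)$. The size of the selector is at most

$$\frac{1+\varepsilon}{1-\varepsilon}|U|+\varepsilon Ak+(g+1)h\le|U|+(A+5)\varepsilon k.$$

Replacing $\varepsilon$ by $\varepsilon/(A+5)$ completes the proof. ∎

We obtain the following counterpart of Baum's theorem.

**Corollary 1.** *Let the keys be random and $n\ln n\le k\le e^{\sqrt n}$. With high probability, all scaled values admit a two layer perfect recall memory with $O(km/(n+m))$ hidden neurons. For almost all values, $km/(n+m)$ hidden neurons are necessary.*

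*Proof.* One selector of all keys for each output gives perfect recall with $O(km/n)$ hidden neurons. This suffices for $m\le n$. Since a memory exists, Theorem 1 shows that Equation 6 with $r=0$ is also one, and its $k$ hidden neurons suffice for $m>n$. After parallel connections are merged, a network with $h$ hidden neurons has size at most $h(n+m)$. Theorem 2 gives the lower bound. ∎

## 6. Morphological Memories of Minimal Size

We can now show that Theorem 2 is sharp, including its constant.

**Theorem 5.** *Fix $\varepsilon>0$. Let the keys be random, $n\le k\le\exp(n^{1/13})$, $r=o(n/\ln^2k)$, and $m\ge1$ arbitrary. With high probability, for every choice of scaled values there is a network of size at most $(1+\varepsilon)k(m+2r)$ that corrects $r$ errors. For almost all values, every such network has size at least $k(m+2r)$.*

Taking the median of $2r+1$ selectors for each output would cost about $km(2r+1)$ connections. The task is to let all outputs share one error correction. The sharing of subnetworks below is in the spirit of Lupanov's method [9], and the second case uses a code of the kind provided by Gilbert's bound [6].

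*Proof.* The lower bound is Theorem 2. For the upper bound, it suffices to take $\varepsilon\le1/2$ and obtain a factor $1+O(\varepsilon)$ with an absolute implied constant. Put

$$L=\ln k,\qquad R=256\,\varepsilon^{-1}\ln(1/\varepsilon),\qquad D=2^{24}R^2.$$

Fix an integer $\chi$ that exceeds both $D/\varepsilon+2$ and $4^{1/\varepsilon}$.

Choose $8r+4$ disjoint blocks of $d=\lfloor n/(8r+4)\rfloor$ coordinates. The hypotheses give $d/L^2\to\infty$, so $d\to\infty$ and $d\le k\le e^{\sqrt d}$. Apply Theorem 4 to each block with parameter $\varepsilon/\chi^2$, keeping the margin $\eta$ of Equation 7. By Markov's inequality, with high probability its conclusion holds for at least $4r+2$ blocks, which we call *good*. In a good block, *any* partition of the keys into at most $\chi^2$ classes has selectors of total size at most $(1+\varepsilon)k$. Since this holds for all partitions at once, the partitions below may depend on the keys. Empty classes are omitted.

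**Case 1: $r\le L^2$.** Call a node *on* for $\xi$ if its value is at least $5\eta$ on all distorted versions of $\mathbf x^\xi$. Call it *off* for $\xi$ if its value is at most $-5\eta$ on all of them. A node *confuses* two distinct keys if it is off for neither. A minimum of nodes is on if all of them are on, and it is off if one of them is off. We construct three levels of nodes.

*Bits.* Let $b$ be odd with $L^7\le b\le L^7+2$, and choose $\lceil L^4\rceil$ disjoint groups of $b$ coordinates. This is possible because $L^{11}=o(n)$. The groups may overlap the blocks. For each coordinate take the filter that tests whether the entry exceeds a median of its distribution. The *bit* of a group is the median of its $b$ terms. All bits together have size $O(L^{11}\ln^2L)=o(k)$.

A bit is on for a key that passes more than $b/2+r$ of its filters, and off for a key that passes fewer than $b/2-r$. Every point probability of the binomial distribution with parameters $b$ and $1/2$ is at most $b^{-1/2}$, and $rb^{-1/2}\le L^{-3/2}$. Thus a bit is on for a given key with probability at least $\frac12-L^{-3/2}$, and it confuses two given keys with probability at most $(\frac12+L^{-3/2})^2$. By (4), a fraction of the bits deviates from its mean by $2L^{-3/2}$ with probability at most $2k^{-8}$. Hence, with high probability, at least a fraction $\frac12-O(L^{-3/2})$ of the bits is on for each key, and at most a fraction $\frac14+O(L^{-3/2})$ confuses each pair. Fix such keys.

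*Features.* Choose an integer $a$ such that $p=2^{-a}$ satisfies $(R/k)^{1/8}\le p<2(R/k)^{1/8}$. Then $1\le a\le L$ for large $n$. A *feature* is the minimum of $a$ bits drawn independently and uniformly. It is on for a given key with probability at least $(1-o(1))p$, and it confuses a given pair with probability at most $(1+o(1))p^2$.

Draw $P=\lceil\sqrt k\rceil$ features independently. Since $p^2P\ge k^{1/4}$, the bounds (4) and a union bound yield a choice in which at least $pP/2$ features are on for each key and at most $2p^2P$ confuse each pair. Fix this choice. Its size is $aP=o(k)$.

*Gates.* Draw $\lceil\varepsilon k\rceil$ *shared gates* independently, each the minimum of eight independent, uniformly chosen features. Call two keys *adjacent* if some shared gate confuses them. The probability that no shared gate is on for a given key is at most

$$\exp\big(-\varepsilon k(p/2)^8\big)\le e^{-\varepsilon R/256}=\varepsilon.$$

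The expected number of keys adjacent to it is at most $k^2(2p^2)^8\le D$. Call a key *exceptional* if no shared gate is on for it, or if it is adjacent to more than $D/\varepsilon$ keys. The expected number of exceptional keys is at most $2\varepsilon k$. Fix shared gates for which this number is not exceeded.

For a nonexceptional key $\xi$, let $\Gamma_\xi$ be a shared gate that is on for $\xi$. For an exceptional key $\xi$, consider the minimum of nine features drawn independently from those that are on for $\xi$. It fails to be off for a given $\gamma\ne\xi$ with probability at most $(4p)^9=o(1/k)$. Hence some such minimum is on for $\xi$ and off for all other keys, and we take it as $\Gamma_\xi$. There are at most $4\varepsilon k$ gates in all, of total size at most $36\varepsilon k$.

Give the exceptional keys the color $0$. Color the others greedily with $1,\ldots,\chi-1$ so that adjacent keys receive different colors, and let $\varphi(\xi)$ denote the color of $\xi$. For $\xi\ne\gamma$ we then have

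$$\Gamma_\xi\text{ is off for }\gamma\qquad\text{or}\qquad\varphi(\xi)\ne\varphi(\gamma). \tag{12}$$

Indeed, if $\Gamma_\xi$ is not off for $\gamma$, then $\xi$ is nonexceptional and adjacent to $\gamma$.

*Outputs.* In each of $2r+1$ good blocks, build selectors for the color classes with targets $z^\xi=y_1^\xi$. Let $G_\alpha$ be the median of the $2r+1$ selectors for color $\alpha$. Set $F_1=\bigvee_\alpha G_\alpha$ and, for $i\ge2$,

$$F_i=\bigvee_\Gamma\Big(\Gamma\wedge\bigvee_{\xi:\,\Gamma_\xi=\Gamma}\big(G_{\varphi(\xi)}+y_i^\xi-y_1^\xi\big)\Big), \tag{13}$$

where $\Gamma$ runs over the gates assigned to at least one key.

Present a distorted version of $\mathbf x^\gamma$. At least $r+1$ of the $2r+1$ blocks are unchanged. By (8), $G_{\varphi(\gamma)}=y_1^\gamma$ and all other $G_\alpha$ are at most $-5\eta$. Thus $F_1=y_1^\gamma$. By distributivity, $F_i$ is the maximum over all $\xi$ of $\Gamma_\xi\wedge(G_{\varphi(\xi)}+y_i^\xi-y_1^\xi)$. For $\xi=\gamma$ this quantity equals $y_i^\gamma$. For $\xi\ne\gamma$ it is at most $-3\eta$ by (12). Hence $F_i=y_i^\gamma$.

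Equation 13 uses one connection per key and three per gate. The total size is at most

$$(2r+1)(1+\varepsilon)k+(m-1)(1+12\varepsilon)k+36\varepsilon k+o(k)=(1+O(\varepsilon))\,k(m+2r).$$

**Case 2: $r>L^2$.** Put $\ell=\lceil(2r+1)/(1-\varepsilon)\rceil\le4r+2$. Two random words of length $\ell$ over $\chi$ letters agree in at least $\varepsilon\ell$ places with probability at most $2^\ell\chi^{-\varepsilon\ell}\le2^{-\ell}<1/k$. Hence there are $\lceil\sqrt k\rceil$ words, any two of which differ in at least $2r+1$ places. Label the keys with distinct ordered pairs $(\sigma^\xi,\omega^\xi)$ of these words.

Take $\ell$ good blocks. In block $t$, partition the keys according to the pair of letters $(\sigma_t^\xi,\omega_t^\xi)$, and build selectors with targets zero. By taking maxima of these, we obtain for each occurring letter $\alpha$ a node $G_{t,\alpha}$ that satisfies (8) for the set $\{\xi:\sigma_t^\xi=\alpha\}$. For each word $\sigma$ used as a first label, put

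$$Q_\sigma=\operatorname{rk}_{r+1}\big(G_{1,\sigma_1},\ldots,G_{\ell,\sigma_\ell}\big).$$

Define $Q'_\omega$ in the same way from the second labels.

Present a distorted version of $\mathbf x^\gamma$. If $\sigma=\sigma^\gamma$, then all but at most $r$ of the arguments are zero, so $Q_\sigma=0$. Otherwise at least $r+1$ unchanged blocks $t$ have $\sigma_t\ne\sigma_t^\gamma$, so $Q_\sigma\le-5\eta$. The same holds for $Q'$. Consequently,

$$F_i=\bigvee_{\xi=1}^k\Big(y_i^\xi+\big(Q_{\sigma^\xi}\wedge Q'_{\omega^\xi}\big)\Big)$$

equals $y_i^\gamma$. The $k$ minima are shared by all outputs, so the total size is at most

$$\ell(1+\varepsilon)k+2\chi^2\ell+O(\sqrt k\,\ell\ln^2\ell)+2k+km.$$

Since $\ell\le n\le k$ and $r>L^2\to\infty$, this is again $(1+O(\varepsilon))\,k(m+2r)$. ∎

Under the hypotheses of Theorem 5, these memories offer:

- exact recall of far more pairs than a single layer can hold;
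- correction of any $r$ errors, whether dilative, erosive, or mixed;
- asymptotically the least possible number of connections, for almost all scaled values.

Theorem 1 holds for all patterns and Theorem 2 for almost all, but the matching construction relies on random keys and scaled values. We have not determined the minimal size for worst-case keys, for $r$ proportional to $n$, or for $k$ near the capacity given by Theorem 3.

## REFERENCES

1. K.E. Batcher. Sorting networks and their applications. In *AFIPS Spring Joint Computer Conference*, pages 307–314, 1968.
2. E.B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4(3):193–215, 1988.
3. T.M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 14(3):326–334, 1965.
4. R. Cuninghame-Green. *Minimax Algebra*. Springer-Verlag, 1979.
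5. I. Enaieh and O. Fercoq. Exploiting subgradient sparsity in max-plus neural networks. arXiv:2603.04133, 2026.
6. E.N. Gilbert. A comparison of signalling alphabets. *Bell System Technical Journal*, 31:504–522, 1952.
7. A. Ilienko and B. Jin. Pareto points in growing dimensions. arXiv:2603.18698, 2026.
8. Y. Luo and S. Fan. Min-max-plus neural networks. arXiv:2102.06358, 2021.
9. O.B. Lupanov. On a method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1:120–140, 1958.
10. P. Maragos and R.W. Schafer. Morphological filters, Part II: Their relations to median, order-statistic, and stack filters. *IEEE Trans. Acoustics, Speech, and Signal Processing*, 35(8):1170–1184, 1987.
11. R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
12. G.X. Ritter, D. Chyzhyk, G. Urcid, and M. Graña. A novel lattice associative memory based on dendritic computing. In *Hybrid Artificial Intelligent Systems*, 2012.
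13. G.X. Ritter and P. Sussner. An introduction to morphological neural networks. In *13th International Conference on Pattern Recognition*, 1996.
14. G.X. Ritter, P. Sussner, and J.L. Díaz-de-León. Morphological associative memories. *IEEE Trans. Neural Networks*, 9(2):281–293, 1998.
15. A.M. Rubinov and I. Singer. Topical and sub-topical functions, downward sets and abstract convexity. *Optimization*, 50:307–351, 2001.
16. A.S. Santos and M.E. Valle. Max-C and min-D projection autoassociative fuzzy morphological memories: Theory and an application for face recognition. arXiv:1902.04144, 2019.
17. H. Sossa, R. Barrón, and R.A. Vázquez. New associative memories to recall real-valued patterns. In *Progress in Pattern Recognition, Image Analysis and Applications*, LNCS 3287, 2004.
18. P. Sussner. Observations on morphological associative memories and the kernel method. *Neurocomputing*, 31:167–183, 2000.
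19. P. Sussner and M.E. Valle. Gray-scale morphological associative memories. *IEEE Trans. Neural Networks*, 17(3):559–570, 2006.
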